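\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\beta_{\mathtt U}}
\newcommand{\bp}{\beta_{\mathtt P}}
\newcommand{\cp}{c_{\mathtt P}}
\newcommand{\ciu}{c_{\mathtt{IU}}}
\newcommand{\cip}{c_{\mathtt{IP}}}
\newcommand{\Q}{\mathbf Q}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}

\title{Coupled Behavioral and Disease Dynamics under Prevalence-Dependent Peer Influence:\\ Convergence, Cycles and Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the epidemic protection game of Satapathi, Dhar, Hota and Srivastava when the payoff of infected individuals depends on the prevalence $y$. Susceptible and infected individuals both learn by replicator dynamics. An infected individual who remains unprotected pays an additional social cost $H(y/\theta)$, where $H$ is smooth and the scale $\theta$ is one of the model parameters. For the susceptible-infected-susceptible (SIS) epidemic, we prove that all interior solutions converge for all parameter values if and only if $H$ is affine and nondecreasing. Every non-affine $H$, including every increasing one, produces a stable limit cycle on an open set of parameters. Every decreasing affine $H$ makes almost every solution fail to converge in an explicit parameter region, and produces a topological horseshoe on another open set of parameters. The same functions $H$ are the only ones that guarantee convergence of the prevalence in the susceptible-infected-recovered-infected (SIRI) epidemic, if initial states without susceptible individuals are admitted.
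\end{abstract}

\section{Introduction}

An infection can be prevented by either party to a contact. A susceptible individual adopts protection to lower a personal risk. An infected individual has no such risk, and responds to sanctions, norms or concern for others. \citet{source} coupled both decisions to the SIS and SIRI epidemics through replicator dynamics. For the SIS epidemic they classified the equilibria and their local stability. For both epidemics they studied convergence in a reduced model in which behavior adjusts instantly. The framework has since been extended to networks \citep{network} and to competing viruses \citep{catalano}, with almost global stability results in the latter case.

In \citet{source}, as in the analysis of \citet{catalano}, the payoffs of infected individuals are constants. Their behavior therefore settles independently of the epidemic. \citet{source} close by proposing that these payoffs be allowed to depend on the prevalence, to represent social or peer influence. The SIS model then has two coupled feedback loops and no longer reduces to a planar system.

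Sustained oscillations are known in related models in which the payoff of an action depends directly on how many others take it \citep{ye,frieswijk,liu,maitra}. Chaos has been observed numerically when behavioral feedback is combined with seasonal forcing and several pathogens \citep{lind}. State-dependent incentives for infected individuals appear in the stochastic network game of \citet{eksin}, where the question is eradication. To our knowledge, it has not been determined which prevalence-dependent incentives preserve convergence.

In this paper, we answer this question for social costs $H(y/\theta)$ with a given smooth shape $H$ and an arbitrary scale $\theta$. The model has no conformity term, delay or forcing. Our contributions are as follows.

First, we show in Section~\ref{sec:conv} that every interior solution of the SIS model converges when $H$ is affine and nondecreasing, at every speed of learning. Second, we show that this class of shapes cannot be enlarged. In Section~\ref{sec:cycle} we construct a stable limit cycle for every non-affine $H$. In Section~\ref{sec:chaos} we treat decreasing affine $H$. We give explicit parameters for which almost no solution converges although the reduced model converges globally. We also prove, without computer assistance, that other parameters yield chaos. Finally, we extend the characterization to the SIRI epidemic in Section~\ref{sec:siri}.

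Two ideas come from mathematical ecology. Populations whose responses to one limiting factor differ in curvature can coexist on a cycle \citep{armstrong}. In the classical example, one consumer already sustains the cycle, whereas here neither feedback loop can sustain one alone. Our horseshoe arises from a heteroclinic cycle through a saddle-focus in an invariant face. This is the mechanism of \citet{shilnikov} in the form used for Volterra equations by \citet{act}. The main task is to prove that such a cycle exists in the present model.

\section{Coupled SIS Epidemic and Behavioral Model with Peer Influence}\label{sec:sis}

Let $y$ be the infected proportion. Let $z_S$ and $z_I$ be the unprotected fractions of the susceptible and infected subpopulations. Protection multiplies susceptibility by $\alpha\in(0,1)$, and lowers the transmission rate from $\bu$ to $\bp\in[0,\bu)$. The recovery rate is $\gamma>0$. A susceptible individual pays $\cp>0$ for protection and loses $L>0$ upon infection. We write
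\[
a:=\alpha+(1-\alpha)z_S,\qquad b:=\bp+(\bu-\bp)z_I,\qquad k:=L(1-\alpha).
\]
An infected individual pays $\cip$ if protected and $\ciu+H(y/\theta)$ otherwise. Here $H\in C^\infty([0,\infty))$ is the \emph{influence function}, and $\theta>0$ is the scale of prevalence at which society reacts. The constants $\ciu,\cip\ge0$ may be in either order. With $g(y):=\ciu-\cip+H(y/\theta)$, the coupled dynamics is
\begin{equation}\label{eq:sis}
\begin{aligned}
\dot y&=y\,[ab(1-y)-\gamma],\\
\epsilon\dot z_S&=z_S(1-z_S)\,[\cp-kby],\\
\epsilon\dot z_I&=-z_I(1-z_I)\,g(y),
\end{aligned}
\end{equation}
where $\epsilon>0$ is the timescale of learning. The cube $[0,1]^3$ and its interior are forward invariant. The model of \citet{source} is the case $H=0$.

By \emph{parameters} we mean $(\alpha,\bp,\bu,\gamma,\cp,L,\ciu,\cip,\theta,\epsilon)$. Our main result follows from Propositions~\ref{prop:conv}--\ref{prop:unstable} below. Table~\ref{tab} gives a summary.

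\begin{theorem}[Influence Functions that Guarantee Convergence]\label{thm}
For $H\in C^\infty([0,\infty))$, the following statements about \eqref{eq:sis} are equivalent:
\begin{enumerate}
\item for all parameters, every solution starting in $(0,1)^3$ converges to an equilibrium;
\item for all parameters, $y(t)$ converges for almost every initial state in $(0,1)^3$;
\item $H$ is affine and nondecreasing.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Long-run behavior of \eqref{eq:sis} in $(0,1)^3$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|c|}
\hline
Influence function & Behavior & Parameters & Proposition\\ \hline\hline
affine, nondecreasing & every solution converges & all & \ref{prop:conv}\\ \hline
not affine & stable limit cycle & an open set & \ref{prop:cycle}\\ \hline
affine, decreasing & almost no solution converges & an explicit open set & \ref{prop:unstable}\\ \hline
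affine, decreasing & topological horseshoe & an open set & \ref{prop:chaos}\\ \hline
\end{tabular}
\end{table}

When $\bar y\in(0,1)$ is a zero of $g$, we set
\[
\Gamma:=\frac{\gamma}{1-\bar y},\qquad b^*:=\frac{\cp}{k\bar y}.
\]
At prevalence $\bar y$, infected individuals are indifferent between the two actions. The epidemic is stationary there if $ab=\Gamma$, and susceptible individuals are indifferent if $b=b^*$.

\subsection{Convergence under Nondecreasing Affine Influence}\label{sec:conv}

\begin{proposition}[Global Convergence]\label{prop:conv}
If $H$ is affine and nondecreasing, then for all parameters every solution of \eqref{eq:sis} starting in $(0,1)^3$ converges to an equilibrium.
\end{proposition}

We give the proof in Appendix~\ref{app:conv}. When $g$ is affine and nonconstant, there is a function of $(z_S,z_I)$ whose derivative does not involve $y$. We use it to build a Lyapunov function that can tend to $-\infty$ only if $z_I$ tends to $0$ or $1$.

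\subsection{Limit Cycles under Non-Affine Influence}\label{sec:cycle}

For increasing $H$, a rise in prevalence encourages protection in both subpopulations. One might therefore expect monotonicity of $H$ to suffice in Proposition~\ref{prop:conv}. The next result shows that any curvature of $H$ invalidates the conclusion.

\begin{proposition}[Stable Limit Cycles]\label{prop:cycle}
Suppose $H$ is not affine. For a nonempty open set of parameters, \eqref{eq:sis} has an exponentially orbitally stable periodic orbit in $(0,1)^3$ along which $y$ is not constant.
\end{proposition}

The proof is in Appendix~\ref{app:cycle}. At low prevalence, $(y,z_S)$ is a weakly damped oscillator. Curvature of $H$ lets the infected subpopulation supply the energy that this oscillator loses.

\begin{remark}
The construction uses low prevalence and weakly effective protection, and it needs the freedom to choose $\theta$. We do not claim that every non-affine $H$ yields cycles at a prescribed $\theta$. For $H(x)=x^2$, however, $\theta$ can be absorbed into $\epsilon$ and the costs, so the fixed social cost $y^2$ yields a stable limit cycle. The proposition also covers the saturating cost $y/(\theta+y)$ for suitable $\theta$.
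\end{remark}

\subsection{Instability and Chaos under Decreasing Affine Influence}\label{sec:chaos}

Let $H$ be affine and strictly decreasing. By choosing $\theta$ and $\ciu-\cip$, we can obtain
\begin{equation}\label{eq:dec}
g(y)=m(\bar y-y)
\end{equation}
with any $m>0$ and $\bar y\in(0,1)$. Infected individuals then prefer protection when the disease is rare, as in \citet{source}, but the norm erodes as infection becomes common.

\begin{proposition}[Almost No Solution Converges]\label{prop:unstable}
Let $g$ be given by \eqref{eq:dec}, and suppose
\begin{equation}\label{eq:regime}
\alpha\bu<\Gamma<\bp<b^*<\bu .
\end{equation}
Define $a^*:=\Gamma/b^*$, $a_1:=\frac{(a^*-\alpha)(1-a^*)}{1-\alpha}$ and $b_1:=\frac{(b^*-\bp)(\bu-b^*)}{\bu-\bp}$. Suppose also that
\begin{equation}\label{eq:rh}
\epsilon\,\Gamma\bar y\,\big[ka_1(b^*)^2-ma^*b_1\big]<m\cp a_1b_1,
\end{equation}
which holds for all small $\epsilon$. Then the initial states in $(0,1)^3$ from which $y(t)$ converges form a set of measure zero.
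\end{proposition}

The proof is in Appendix~\ref{app:unstable}. For example, take $\cp=1$, $L=80$, $\bp=0.15$, $\bu=0.3$ and $\gamma=0.1$, as in the SIS simulations of \citet{source}, together with $\alpha=1/4$ and $g(y)=1-12y$. Then $\Gamma=6/55$ and $b^*=1/5$, so \eqref{eq:regime} holds. Condition \eqref{eq:rh} reads $\frac{\epsilon}{110}\cdot\frac{128}{605}<\frac{26}{363}$, and holds for every $\epsilon\le37$.

\begin{remark}
The reduced model of \citet{source} replaces $(z_S,z_I)$ by the stable equilibrium of the learning dynamics at the current $y$. Under \eqref{eq:regime}, this equilibrium is $(1,0)$ for $y<\bar y$ and $(0,1)$ for $y>\bar y$. The reduced dynamics thus has $\dot y>0$ on $(0,\bar y)$ and $\dot y<0$ on $(\bar y,1]$, and converges to a sliding mode at $\bar y$ whenever $y(0)>0$. In the full model, almost no solution converges, however small $\epsilon$ is. Delayed switching under fast imitation was analyzed for transient epidemics by \citet{schecter}.
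\end{remark}

\begin{proposition}[Chaos]\label{prop:chaos}
Let $H$ be affine and strictly decreasing. For a nonempty open set of parameters, \eqref{eq:sis} has both of the following properties.
\begin{enumerate}
\item A return map has a compact invariant set in $(0,1)^3$ on which it factors onto the full shift on two symbols. The flow has positive topological entropy and infinitely many periodic orbits.
\item There is a smooth arc in $(0,1)^3$ on which the set of initial states with $y(t)\not\to0$ has uncountably many connected components.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:chaos}. By the second statement, no finite list of thresholds along the arc decides whether the disease dies out. We do not claim that the chaotic set is an attractor.

\section{Coupled SIRI Epidemic and Behavioral Model with Peer Influence}\label{sec:siri}

Let $s$ be the proportion that has never been infected, and let $r=1-s-y$ be the recovered proportion. A fraction $z_R$ of the latter is unprotected. The reinfection rates are $\hat\beta_{\mathtt U}>\hat\beta_{\mathtt P}\ge0$, and we write $\hat a:=\alpha+(1-\alpha)z_R$ and $\hat b:=\hat\beta_{\mathtt P}+(\hat\beta_{\mathtt U}-\hat\beta_{\mathtt P})z_I$. The SIRI model consists of the equations for $z_S$ and $z_I$ in \eqref{eq:sis}, together with
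\begin{equation}\label{eq:siri}
\dot s=-absy,\qquad \dot y=y\,[abs+\hat a\hat b r-\gamma],\qquad \epsilon\dot z_R=z_R(1-z_R)[\cp-k\hat by].
\end{equation}
We assume $\bp>0$, and consider initial states with $s,r\ge0$ and $y,z_S,z_I,z_R\in(0,1)$.

\begin{proposition}[Convergence for the SIRI Epidemic]\label{prop:siri}
Under these assumptions:
\begin{enumerate}
\item if $H$ is affine and nondecreasing, then $(s,y,r,z_I,z_R)$ converges for all parameters and all initial states;
\item if $H$ is not affine, then for some parameters $y(t)$ fails to converge from a nonempty open set of initial states with $s>0$;
\item if $H$ is affine and strictly decreasing, then the behaviors in Propositions~\ref{prop:unstable} and~\ref{prop:chaos} occur, for suitable parameters, in the variables $(y,z_R,z_I)$ on the invariant face $s=0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:siri}.

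\section{Conclusion}

We determined how far convergence in the protection game of \citet{source} extends to prevalence-dependent payoffs for infected individuals. Among smooth influence functions with a free prevalence scale, exactly the nondecreasing affine ones guarantee convergence. Any curvature permits a stable limit cycle, and a decreasing affine influence permits chaos. A convergence theorem for any other influence function must therefore restrict the parameters. It remains open to find sharp restrictions of this kind at a prescribed scale $\theta$, and to decide whether \eqref{eq:sis} can have a chaotic attractor.

\appendix

\section{Proofs for Section~\ref{sec:sis}}

Let $\logit x:=\log\frac{x}{1-x}$. In the coordinates $w:=\logit y$, $\sigma:=\logit z_S$ and $u:=\logit z_I$, the dynamics \eqref{eq:sis} becomes
\begin{equation}\label{eq:logit}
\dot w=ab-\frac{\gamma}{1-y},\qquad \epsilon\dot\sigma=\cp-kby,\qquad \epsilon\dot u=-g(y).
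\end{equation}
Dividing $\cp$, $L$ and $g$ by $\epsilon$ reduces to $\epsilon=1$. We use this normalization except in Appendices~\ref{app:cycle} and~\ref{app:unstable}. We also use the relative entropy
\[
D(p,x):=p\log\frac px+(1-p)\log\frac{1-p}{1-x},\qquad \frac{d}{dt}D(p,x(t))=(x-p)\frac{d}{dt}\logit x,
\]
where $p\in[0,1]$ and a term with zero coefficient is omitted. Barbalat's lemma states that a uniformly continuous function whose integral over $[0,\infty)$ converges tends to zero.

\begin{lemma}[Frozen Infected Behavior]\label{lem:planar}
Fix $b>\gamma$. The planar system for $(y,z_S)$ on $[0,1]^2$ has an asymptotically stable equilibrium that attracts all of $(0,1]\times(0,1)$.
\end{lemma}

\begin{proof}
Let $Y:=\cp/(kb)$, and let $y_e$ be the point of $[1-\frac{\gamma}{\alpha b},\,1-\frac\gamma b]$ nearest to $Y$. Then $y_e\in(0,1)$ and $a_e:=\frac{\gamma}{b(1-y_e)}\in[\alpha,1]$. Let $z_e$ be the value of $z_S$ at which $a=a_e$. The function $\Lambda:=D(y_e,y)+D(z_e,z_S)/L\ge0$ has compact sublevel sets and vanishes only at $(y_e,z_e)$. It satisfies
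\[
\dot\Lambda=-\frac{\gamma(y-y_e)^2}{(1-y)(1-y_e)}+b(a-a_e)(Y-y_e).
\]
If $Y>y_e$ then $a_e=1$, and if $Y<y_e$ then $a_e=\alpha$. Hence the last term is nonpositive. A solution with $y\equiv y_e$ has $a\equiv a_e$, so LaSalle's principle applies. Finally, solutions leave $y=1$ immediately.
\end{proof}

Let $\Phi_t$ denote the flow. A compact invariant set $\Omega$ is \emph{attractor-free} if no nonempty relatively open $U\subset\Omega$ with $\overline U\ne\Omega$ satisfies $\Phi_T(\overline U)\subset U$ for some $T>0$. The $\omega$-limit set of a bounded solution is nonempty, compact, connected, invariant and attractor-free \citep[Section~5]{benaim}.

\begin{lemma}[Limit Sets]\label{lem:omega}
Let $\Omega\subset[0,1]^3$ be a nonempty, compact, connected, invariant and attractor-free set of \eqref{eq:sis}. Suppose that $z_I$ is constant on $\Omega$, or that $y=\bar y$ on $\Omega$ for a zero $\bar y\in(0,1)$ of $g$. Then $\Omega$ is a single equilibrium.
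\end{lemma}

\begin{proof}
Suppose first that $y=\bar y$ on $\Omega$. Invariance gives $ab=\Gamma$ on $\Omega$. Since $z_I$ is constant along each orbit in $\Omega$, so is $z_S$. Thus $\Omega$ consists of equilibria, each with $z_S\in\{0,1\}$ or $b=b^*$. There are at most three such points, and $\Omega$ is connected.

Now suppose $z_I$ is constant on $\Omega$, so that $\Omega$ is invariant for the planar system with fixed $b$. Let $\mathcal A$ be the arc formed by the edges $y=0$, $z_S=0$ and $z_S=1$ of the square. If $b\le\gamma$, then $\dot y<0$ for $y>0$, so $\Omega\subset\mathcal A$. If $b>\gamma$ and $\Omega\not\subset\mathcal A$, then $\Omega$ contains the equilibrium of Lemma~\ref{lem:planar}. It contains nothing else, because a small neighborhood of that equilibrium would otherwise serve as $U$.

It remains to consider $\Omega\subset\mathcal A$. The arc $\mathcal A$ contains finitely many equilibria. If $\Omega$ were a nondegenerate subarc, one of its interior points would move under the flow. The open part of $\Omega$ on the side toward which it moves would then serve as $U$. Hence $\Omega$ is a point.
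\end{proof}

\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

\begin{proof}
If $g$ does not change sign on $(0,1)$, then $z_I$ is monotone and Lemma~\ref{lem:omega} applies to the $\omega$-limit set. We may therefore assume $g(y)=m(y-\bar y)$ with $m>0$ and $\bar y\in(0,1)$.

We regard $a$ and $b$ as increasing functions of $\sigma$ and $u$. Let $A(\sigma):=\alpha\sigma+(1-\alpha)\log(1+e^\sigma)$, so that $A'=a$ and $A(\sigma)\ge\max\{\sigma,\alpha\sigma\}$. Let $B$ be an antiderivative of $b(u)$. If $\bp<b^*<\bu$, we choose $B$ to vanish at the point where $b=b^*$. Define
\[
v:=\sigma-\frac km B(u),\qquad\text{so that}\qquad \dot v=\cp-kby+kb(y-\bar y)=k\bar y\,(b^*-b).
\]
Next, define
\begin{equation}\label{eq:V}
V:=D(\bar y,y)+\frac{A(\sigma)-\tilde A(v)}{k}-\frac{\Gamma u}{m},\qquad
\tilde A(v):=\begin{cases}\alpha v,& b^*\le\bp,\\ A(v),&\bp<b^*<\bu,\\ v,&b^*\ge\bu.\end{cases}
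\end{equation}
From \eqref{eq:logit} we obtain
\begin{align*}
\dot V&=(y-\bar y)\Big(ab-\frac\gamma{1-y}\Big)+a(\bar yb^*-by)-\tilde A'(v)\,\bar y(b^*-b)+\Gamma(y-\bar y)\\
&=-\frac{\Gamma(y-\bar y)^2}{1-y}-\bar y\,\big(a(\sigma)-\tilde A'(v)\big)(b-b^*).
\end{align*}
The factors $a(\sigma)-\tilde A'(v)$ and $b-b^*$ have the same sign. In the first and third cases of \eqref{eq:V}, this follows from $\alpha<a<1$. In the second case, $\tilde A'(v)=a(v)$, and $\sigma-v=kB(u)/m$ has the sign of $b-b^*$. Consequently,
\[
\dot V\le-\Gamma(y-\bar y)^2 .
\]
Moreover, $A\ge\tilde A$ and $\tilde A$ is $1$-Lipschitz, so $A(\sigma)-\tilde A(v)\ge-|\sigma-v|$. Hence
\begin{equation}\label{eq:Vlow}
V\ge-\big(|B(u)|+\Gamma|u|\big)/m.
\end{equation}
If $\int_0^\infty(y-\bar y)^2dt<\infty$, then $y\to\bar y$ by Barbalat's lemma. Otherwise $V\to-\infty$, so $|u|\to\infty$ by \eqref{eq:Vlow}, and $z_I$ tends to $0$ or to $1$. In both cases Lemma~\ref{lem:omega} completes the proof.
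\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}

\begin{proof}
Choose $x_0>0$ with $H''(x_0)\ne0$, and let $G(x):=H(x_0x)$. Set $z_0:=3/4$ if $G''(1)>0$, and $z_0:=1/4$ if $G''(1)<0$.

\smallskip\noindent{\bf Step 1: Scaling.}
Let $\kappa,d,\delta,\eta>0$ and $\mu\in\mathbb R$ be constants to be chosen. Take
\begin{gather*}
\bp=1,\qquad \bu=1+\eta\delta,\qquad \alpha=\frac1{1+\eta},\qquad \gamma=\alpha(1+\eta z_0),\qquad \theta=\frac{\eta\delta d}{x_0},\\
\epsilon=\frac1{\alpha\eta\kappa},\qquad \cp=\frac1\kappa,\qquad k=\frac{\cp}{\eta\delta d},\qquad \cip-\ciu=\mu .
\end{gather*}
Write $y=\eta\delta d\,x$, and let a prime on a state variable denote differentiation in $\tau=\alpha\eta t$. Since $a=\alpha(1+\eta z_S)$, we have
\begin{gather*}
(\log x)'=\frac{(1+\eta z_S)(1+\eta\delta z_I)(1-\eta\delta d\,x)-1-\eta z_0}{\eta},\\
\sigma'=1-(1+\eta\delta z_I)x,\qquad u'=\kappa(\mu-G(x)).
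\end{gather*}
This vector field extends smoothly to $\eta=0$, where it becomes
\begin{equation}\label{eq:limit}
(\log x)'=z_S-z_0+\delta(z_I-d\,x),\qquad \sigma'=1-x,\qquad u'=\kappa(\mu-G(x)).
\end{equation}
Exponentially stable periodic orbits persist under $C^1$-small perturbations. It therefore suffices to find one for \eqref{eq:limit} along which $x$ is not constant.

\smallskip\noindent{\bf Step 2: The unperturbed oscillator.}
Let $\ell(x):=x-1-\log x$ and $E:=\ell(x)+D(z_0,z_S)$. Along \eqref{eq:limit},
\begin{equation}\label{eq:energy}
E'=\delta(x-1)(z_I-d\,x).
\end{equation}
For $\delta=0$, each level $E>0$ is a periodic orbit of the $(x,z_S)$ system. Denote its period by $T(E)$ and the time average over it by $\langle\cdot\rangle$. The equation for $\sigma$ gives $\langle x\rangle=1$.

We consider only levels so small that $G''\ne0$ and $z_S\ne1/2$ on the orbit. The smooth function $\bar G(E):=\langle G(x)\rangle$ tends to $G(1)$ as $E\to0$. By the strict Jensen inequality, it differs from $G(1)$. We can thus fix such a level $E_0$ with $\bar G'(E_0)\ne0$, and we set $\mu:=\bar G(E_0)$.

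\smallskip\noindent{\bf Step 3: A covariance inequality.}
We claim that on the level $E_0$,
\begin{equation}\label{eq:cov}
\big\langle\sigma\,(G(x)-\mu)\big\rangle<0 .
\end{equation}
The orbit consists of four arcs, on each of which $\ell$ ranges monotonically over $(0,E_0)$. A value of $\ell$ determines two values $x_-<1<x_+$ of $x$. Through $D(z_0,z_\pm)=E_0-\ell$, it also determines two values $z_-<z_0<z_+$ of $z_S$. The four arcs correspond to the four pairs of signs, and on each of them
\[
d\tau=\frac{|d\ell|}{|x_\pm-1|\,|z_\pm-z_0|}.
\]
Under the normalized time measure, $x$ and $z_S$ are therefore conditionally independent given $\ell$. Their conditional weights are proportional to $1/|x_\pm-1|$ and $1/|z_\pm-z_0|$, so their conditional means are $1$ and $z_0$.

It follows that $\mathbb E[G(x)\mid\ell]$ is the height at $1$ of the chord of $G$ over $[x_-,x_+]$. Likewise, $\mathbb E[\sigma\mid\ell]$ is the height at $z_0$ of the chord of $\logit$ over $[z_-,z_+]$. As $\ell$ increases, the first interval expands and the second shrinks. By our choice of $z_0$, the functions $G$ and $\logit$ are both strictly convex or both strictly concave on these intervals. The two conditional means are thus strictly monotone in $\ell$, in opposite directions, so their covariance is negative. By conditional independence, this covariance equals the left side of \eqref{eq:cov}.

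On this orbit, let $U(\tau):=\int_0^\tau(\mu-G(x))$, where $\tau=0$ at the point with $x=1$ and $z_S>z_0$. The function $U$ is periodic. Integration by parts and \eqref{eq:cov} give
\[
C:=\oint(x-1)U\,d\tau=-\oint\sigma'U\,d\tau=\oint\sigma\,(\mu-G(x))\,d\tau>0 .
\]

\smallskip\noindent{\bf Step 4: The periodic orbit.}
We use $(E,u)$ as coordinates on the section $\{x=1,\ z_S>z_0\}$. For fixed $\kappa,d$ and small $\delta$, the return map is smooth in $(E,u,\delta)$ and has the form
\begin{equation}\label{eq:return}
(E,u)\mapsto\Big(E+\delta P(E,u)+O(\delta^2),\ \ u+\kappa T(E)\big(\mu-\bar G(E)\big)+O(\delta)\Big).
\end{equation}
Let $\zeta(u):=1/(1+e^{-u})$. By \eqref{eq:energy} and $\langle x\rangle=1$,
\[
P(E_0,u)=P_0(u)-d\oint(x-1)^2d\tau,\qquad P_0(u):=\oint(x-1)\,\zeta(u+\kappa U)\,d\tau .
\]
Expanding in $\kappa$ yields $P_0(u)=\kappa C\zeta'(u)+O(\kappa^2)$ and $P_0'(u)=\kappa C\zeta''(u)+O(\kappa^2)$. Choose $u_0\in\{-1,1\}$ with $\zeta''(u_0)\bar G'(E_0)>0$. Then fix $\kappa>0$ so small that
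\begin{equation}\label{eq:signs}
P_0(u_0)>0,\qquad P_0'(u_0)\,\bar G'(E_0)>0 .
\end{equation}
Finally, set $d:=P_0(u_0)/\oint(x-1)^2d\tau>0$, so that $P(E_0,u_0)=0$.

Divide the first fixed point equation of \eqref{eq:return} by $\delta$. At $\delta=0$, the resulting two equations are solved by $(E_0,u_0)$, with Jacobian determinant $\kappa T(E_0)\bar G'(E_0)P_0'(u_0)\ne0$. The implicit function theorem gives a fixed point $(E_0,u_0)+O(\delta)$, and hence a periodic orbit along which $x$ is not constant.

\smallskip\noindent{\bf Step 5: Stability.}
The derivative of \eqref{eq:return} at the fixed point is
\[
\begin{bmatrix}1+O(\delta)&\delta P_0'(u_0)+O(\delta^2)\\ -\kappa T(E_0)\bar G'(E_0)+O(\delta)&1+O(\delta)\end{bmatrix}.
\]
Its characteristic polynomial has discriminant $-4\delta\kappa T(E_0)\bar G'(E_0)P_0'(u_0)+O(\delta^2)$. By \eqref{eq:signs}, this is negative for small $\delta>0$, so the two multipliers are complex conjugates. In the coordinates $(\log x,\sigma,u)$, the divergence of \eqref{eq:limit} is $-\delta d\,x<0$. By Liouville's formula, the product of the multipliers is less than $1$. Both therefore lie inside the unit circle. We fix such a $\delta$ and then take $\eta>0$ small.
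\end{proof}

\subsection{Proof of Proposition~\ref{prop:unstable}}\label{app:unstable}

\begin{proof}
If $y(t)$ converges, then either its limit is $\bar y$ or $z_I$ is eventually monotone. By Lemma~\ref{lem:omega}, the solution then converges to an equilibrium. By the center-stable manifold theorem \citep{shub}, an equilibrium with an eigenvalue of positive real part attracts a set of measure zero. The faces $z_I=0$ and $z_I=1$ contain finitely many equilibria, and Case~3 below gives exactly one more. It suffices to find such an eigenvalue at each of them.

\smallskip\noindent{\bf Case 1: $z_I=0$.} If $y>\bar y$, the eigenvalue $m(y-\bar y)/\epsilon$ is positive. If $y\le\bar y$, then $\cp-k\bp y>0$, so $z_S\in\{0,1\}$. For $z_S=0$, the eigenvalue $(\cp-k\bp y)/\epsilon$ is positive. For $z_S=1$, the inequality $\bp(1-y)>\gamma$ forces $y=0$, and the eigenvalue $\bp-\gamma$ is positive.

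\smallskip\noindent{\bf Case 2: $z_I=1$.} If $y<\bar y$, the eigenvalue $m(\bar y-y)/\epsilon$ is positive. If $y\ge\bar y$, then $\cp-k\bu y<0$ and $\alpha\bu(1-y)<\gamma$. Hence $z_S=1$, and the eigenvalue $(k\bu y-\cp)/\epsilon$ is positive.

\smallskip\noindent{\bf Case 3: $0<z_I<1$.} Here $y=\bar y$, and $a=\Gamma/b\in(\alpha,1)$ by \eqref{eq:regime}. Hence $b=b^*$ and $a=a^*$. With $q:=\bar y(1-\bar y)$, the Jacobian of \eqref{eq:logit} is
\[
\begin{bmatrix}-\Gamma\bar y&a_1b^*&a^*b_1\\ -kb^*q/\epsilon&0&-k\bar yb_1/\epsilon\\ mq/\epsilon&0&0\end{bmatrix}.
\]
Its characteristic polynomial is $\lambda^3+p_2\lambda^2+p_1\lambda+p_0$, where
\[
p_2=\Gamma\bar y,\qquad p_1=q\big[ka_1(b^*)^2-ma^*b_1\big]/\epsilon,\qquad p_0=qm\cp a_1b_1/\epsilon^2 .
\]
If all roots had nonpositive real part, then $p_1p_2-p_0=-\prod_{i<j}(\lambda_i+\lambda_j)\ge0$. This contradicts \eqref{eq:rh}.
\end{proof}

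\subsection{Proof of Proposition~\ref{prop:chaos}}\label{app:chaos}

We use the following criterion, known as stretching along paths.

\begin{theorem}[\citealp{papini,medio}]\label{thm:sap}
Let $R\subset\mathbb R^2$ be a closed rectangle, let $\Pi:R\to\mathbb R^2$ be continuous, and let $K_0,K_1\subset R$ be disjoint compact sets. Suppose that for $j=0,1$, every path in $R$ joining the two vertical sides has a subpath in $K_j$ whose image lies in $R$ and joins these sides. Then $\Pi$ has a compact invariant set in $K_0\cup K_1$ on which the itinerary map is a semiconjugacy onto the full shift on two symbols. Every periodic itinerary is realized by a periodic point.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
Let $g$ be given by \eqref{eq:dec}. For small $h,\bar y>0$ and $\kappa\in(0,1]$, set $y_3:=\bar y(1-h^2)$ and
\[
\alpha=\tfrac14,\quad \bp=\tfrac12,\quad \bu=2,\quad \gamma=1-y_3,\quad k=\frac{6\kappa}{\bar yh},\quad \cp=2ky_3,\quad m=\frac1{\bar yh^3}.
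\]
Then $\Gamma=1+\frac{\bar yh^2}{1-\bar y}$ and $b^*=2(1-h^2)$, so $\bp<\gamma<\Gamma<\frac32<b^*<\bu$. In the coordinates $(y,a,b)$, we consider the equilibria
\[
\Q_1=(\bar y,1,\Gamma),\qquad \Q_2=(y_2,1,2),\qquad \Q_3=(y_3,\tfrac12,2),
\]
where $y_2:=1-\gamma/2>\bar y$. We construct a heteroclinic cycle $\Q_1\to\Q_2\to\Q_3\to\Q_1$.

\smallskip\noindent{\bf Step 1: Eigenvalues.}
Each $\Q_i$ is hyperbolic with exactly one unstable eigenvalue $\lambda_i^+$, as the following computations show.
\begin{itemize}
\item At $\Q_1$, the eigenvalue transverse to the face $z_S=1$ is $-\lambda_1^-$, where $\lambda_1^-=k\bar y(b^*-\Gamma)\in(0,\cp)$. The other two eigenvalues solve
\[
\lambda^2+\Gamma\bar y\lambda-\tfrac23(\Gamma-\tfrac12)(2-\Gamma)(1-\bar y)h^{-3}=0 .
\]
They have opposite signs, and $\lambda_1^+\to(3h^3)^{-1/2}$ as $\bar y\to0$.
\item At $\Q_2$, the eigenvalues are $\gamma-2$, $\lambda_2^+=2k(y_2-y_3)$ and $-\lambda_2^-=-m(y_2-\bar y)$. The local stable manifold is the face $z_S=1$.
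\item At $\Q_3$, we have $\lambda_3^+=m(\bar y-y_3)=1/h$. The other two eigenvalues solve $\lambda^2+y_3\lambda+\cp\gamma/3=0$, and the local stable manifold is the face $z_I=1$. If $3y_3^2<4\cp\gamma$, these eigenvalues are $-\lambda_3^-\pm i\omega$ with $\lambda_3^-:=y_3/2$ and $\omega>0$.
\end{itemize}
Since $\lambda_1^-<2ky_3$ and $\lambda_2^-/\lambda_2^+<m/(2k)$, we have
\begin{equation}\label{eq:nu}
0<\nu:=\prod_{i=1}^3\frac{\lambda_i^-}{\lambda_i^+}<\frac{\bar y}{2h^2\lambda_1^+}.
\end{equation}
Note that $\cp=12\kappa(1-h^2)/h$ does not depend on $\bar y$. Thus, for fixed $h$ and $\kappa_0>0$ and all small $\bar y$, the point $\Q_3$ is a saddle-focus and $\nu<1$ for every $\kappa\in[\kappa_0,1]$.

\smallskip\noindent{\bf Step 2: Connections on the boundary.}
The unstable eigenvector at $\Q_1$ lies in the face $z_S=1$, and its $y$ and $b$ components have the same sign. One branch of the unstable manifold therefore enters $\{z_S=1,\ y>\bar y,\ b>\Gamma\}$. This set is forward invariant. In it $b$ increases, so $\liminf y>\bar y$, $z_I\to1$ and $y\to y_2$. This gives $\Q_1\to\Q_2$.

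The other branch enters $\mathcal O:=\{y<\bar y,\ b<\Gamma\}$, which is relatively open in the cube and forward invariant. In it $b$ is nonincreasing, so $\limsup y<\bar y$ and $z_I\to0$. Since $\bp<\gamma$, every solution that enters $\mathcal O$ has $y\to0$.

One branch of the unstable manifold of $\Q_2$ enters the interior of the face $z_I=1$. It tends to $\Q_3$ by Lemma~\ref{lem:planar}.

\smallskip\noindent{\bf Step 3: The interior connection.}
We shoot in $\kappa$. Substitute
\[
y=\bar yx,\qquad x=1-h^2+h^2X,\qquad a=\tfrac12+hS,\qquad b=2-hN,\qquad t=h\tau .
\]
Then $\Q_3$ is the origin, $y<\bar y$ means $X<1$, and $b<b^*$ means $N>2h$. The dynamics becomes
\begin{equation}\label{eq:blow}
\begin{aligned}
X'&=x\big[(2S-\tfrac12N-hSN)(1-\bar yx)-\bar yhX\big],\\
S'&=\kappa(1+4hS)(1-2hS)(Nx-2hX),\\
N'&=N(1-\tfrac23hN)(1-X).
\end{aligned}
\end{equation}
This system is polynomial in the state and in $(\kappa,h,\bar y)$, so we may allow these parameters to vanish. At $h=\bar y=0$, the origin has eigenvalues $1,0,0$. For $\kappa\in[0,1]$ and small $h,\bar y\ge0$, the eigenvalue $1$ therefore has a one-dimensional strong unstable manifold, which depends continuously on the parameters \citep{shub}. Let $\mathcal U$ be its branch with $N>0$. When $\kappa,h,\bar y>0$, this is the branch of the unstable manifold of $\Q_3$ that lies in the open cube.

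There is $N_0>0$, uniform in these parameters, such that the initial part of $\mathcal U$ is a graph over $0<N\le N_0$ with $|X|<1/2$. We take $2h<N_0$ and $hN_0<1/2$. Then $\mathcal U$ reaches $\Gamma<b<b^*$ while $X<1$, and $b$ decreases for as long as $X<1$.

We say that $\mathcal U$ has \emph{type A} if $X$ reaches $1$ before $b$ reaches $\Gamma$. It has \emph{type B} if $b$ reaches $\Gamma$ before $X$ reaches $1$. Type B is an open condition, since $b$ crosses $\Gamma$ transversally.

For $\kappa,h,\bar y>0$, type A is also open, and the two events cannot coincide. To see this, suppose $y$ first reaches $\bar y$ at some time. At that time $\dot w\ge0$, so $ab\ge\Gamma$, and $a<1$ gives $b>\Gamma$. We also have $\dot b=0$ and $\dot\sigma=k\bar y(b^*-b)>0$. If $\dot w=0$, then $\ddot w=\dot ab>0$, which contradicts $y<\bar y$ at earlier times. Hence the crossing is transversal.

Both types occur. For $\kappa=1$ and $h=\bar y=0$, \eqref{eq:blow} gives $X''=N(3+X)/2$. Since $X,X'\to0$ as $\tau\to-\infty$, the function $X$ is increasing and convex along $\mathcal U$. There is no blow-up while $0\le X\le1$, so $X$ crosses $1$ transversally with $N$ finite. By continuity, and since $b=2-hN$, the value $\kappa=1$ has type A for all small $h,\bar y>0$. We now fix such an $h$.

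For $\kappa=\bar y=0$, we have $S\equiv0$ and $X'=-xN/2<0$ along $\mathcal U$. Thus $X<0$ and $b$ decreases to $1/2<\Gamma$, which is type B. Hence there is $\kappa_0\in(0,1)$ that has type B for all small $\bar y$.

Fix $\bar y>0$ so small that these conclusions and those of Step~1 hold. Since $[\kappa_0,1]$ is connected, some $\kappa$ in it has neither type, and we fix this $\kappa$. Along $\mathcal U$ we then have $y<\bar y$ for all time, and $b$ decreases to some $b_\infty\in[\Gamma,b^*)$. Thus $u$ converges, and Barbalat's lemma gives $y\to\bar y$. It follows that $\dot\sigma\to k\bar y(b^*-b_\infty)>0$, so $z_S\to1$. The limit is an equilibrium, which forces $b_\infty=\Gamma$. Therefore $\mathcal U$ connects $\Q_3$ to $\Q_1$.

\smallskip\noindent{\bf Step 4: The return map.}
Near $\Q_i$, take smooth coordinates $\xi=(\xi_s,\xi_u)$ that straighten the local stable and unstable manifolds. Then
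\[
\dot\xi_u=(\lambda_i^++O(|\xi|))\xi_u,\qquad \dot\xi_s=(M_i+O(|\xi|))\xi_s,
\]
with $M_i$ Hurwitz. In a small box, $|\xi_u|$ grows exponentially and an adapted norm $|\xi_s|$ decays exponentially. Hence $\int|\xi|\,dt$ is bounded uniformly over all passages through the box. This has two consequences. A passage that starts at distance $\varrho$ from the stable manifold lasts $T_i=\log(1/\varrho)/\lambda_i^++O(1)$. Along it, $\int f\,dt=f(\Q_i)T_i+O(1)$ for each smooth function $f$. Also, the exit point tends to the unstable manifold as $\varrho\to0$.

Let $\Sigma$ be a small disc in the open cube, transverse to $\mathcal U$, inside the box of $\Q_1$. Give it a smooth coordinate $p=p_1+ip_2$ such that the cycle meets it only at $p=0$ and the local stable manifold of $\Q_1$ meets it in $\{p_1=0\}$. Orient it so that points with $p_1>0$ follow the branch toward $\Q_2$. For small $\rho>0$, all points with $-\rho\le p_1<0$ and $|p_2|\le\rho$ enter $\mathcal O$. All points with $0<p_1\le\rho$ and $|p_2|\le\rho$ follow the cycle and return to $\Sigma$. Let $\Pi$ be this continuous return map.

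The transitions between boxes take bounded time. The rate $\frac d{dt}\log(1-z_S)=-z_S(\cp-kby)$ equals $-\lambda_1^-$ at $\Q_1$, and $1-z_S$ measures the distance to the stable manifold of $\Q_2$. Similarly, $\frac d{dt}\log(1-z_I)=z_Ig(y)$ equals $-\lambda_2^-$ at $\Q_2$, and $1-z_I$ measures the distance to the stable manifold of $\Q_3$. Both logarithms are bounded at the start of the respective passages. Consequently,
\[
T_1=\frac{\log(1/p_1)}{\lambda_1^+}+O(1),\qquad T_2=\frac{\lambda_1^-T_1}{\lambda_2^+}+O(1),\qquad T_3=\frac{\lambda_2^-T_2}{\lambda_3^+}+O(1).
\]
At $\Q_3$, take $\xi_s\in\mathbb C$ with $\dot\xi_s/\xi_s=-\lambda_3^-+i\omega+O(|\xi|)$. On entry, $\xi_s$ is close to a fixed nonzero value. On exit, a continuous branch of its logarithm therefore equals $(-\lambda_3^-+i\omega)T_3+O(1)$.

The flow along $\mathcal U$ maps the exit value of $\xi_s$ to $\Pi(p)$ by a local diffeomorphism that fixes $0$. Such a map changes the logarithm of the modulus by a bounded amount. It does the same to a continuous argument, up to an overall sign. We conclude that for some $\chi\ne0$, a continuous branch of $\log\Pi$ satisfies
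\begin{equation}\label{eq:spiral}
\log\Pi(p)=(-\nu+i\chi)\log(1/p_1)+O(1),
\end{equation}
uniformly for $0<p_1\le\rho$ and $|p_2|\le\rho$.

\smallskip\noindent{\bf Step 5: The horseshoe.}
Let $\varphi:=\operatorname{Im}\log\Pi$ and $R:=[\delta/M,\delta]\times[-\rho,\rho]$. We first choose $M$ large and then $\delta$ small. By \eqref{eq:spiral} and $0<\nu<1$, we obtain the following properties:
\begin{itemize}
\item[(a)] $\delta<|\Pi|<\rho$ on $R$;
\item[(b)] for some $\varphi_0\in2\pi\mathbb Z$, we have $\varphi<\varphi_0$ on one vertical side of $R$ and $\varphi>\varphi_0+3\pi$ on the other;
\item[(c)] every solution starting on the real segment $[-\rho,-\delta]\subset\Sigma$ enters $\mathcal O$.
\end{itemize}
These are open conditions on compact sets of finite orbit segments. Together with $\bp<\gamma$, they persist in a neighborhood of the chosen parameters. The rest of the proof uses only these properties.

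For $j=0,1$, let $I_j:=[\varphi_0+2\pi j,\ \varphi_0+2\pi j+\pi]$ and $K_j:=\{p\in R:\Pi(p)\in R,\ \varphi(p)\in I_j\}$. The sets $K_0$ and $K_1$ are compact and disjoint. By (b), a path joining the vertical sides of $R$ has a subpath on which $\varphi$ stays in $I_j$ and passes from one endpoint of $I_j$ to the other. By (a), $\operatorname{Re}\Pi$ exceeds $\delta$ at one end of this subpath and is negative at the other, while $|\operatorname{Im}\Pi|<\rho$ throughout. A further subpath thus lies in $K_j$ and is mapped across $R$. Theorem~\ref{thm:sap} applies. Since the return times on $R$ are bounded, the flow has positive entropy. This proves the first statement.

For the second statement, let $J$ be a horizontal segment joining the vertical sides of $R$. Iterating the preceding argument gives a compact subsegment $J_\pi$ for each finite binary word $\pi$, with $J_\emptyset=J$. If the word has length $n$, then $\Pi^n(J_\pi)$ crosses $R$, and $J_{\pi j}\subset J_\pi$ satisfies $\Pi^n(J_{\pi j})\subset K_j$. Each infinite word yields a point of $J$ that returns to $R$ forever, so that $y(t)\not\to0$.

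Between $J_{\pi0}$ and $J_{\pi1}$ lies a point $p$ at which $\varphi(\Pi^np)$ is the right endpoint of $I_0$. By (a), $\Pi^{n+1}p\in[-\rho,-\delta]$, so $y(t)\to0$ by (c). Distinct infinite words therefore give points in distinct components of the set in the second statement.
\end{proof}

\section{Proofs for Section~\ref{sec:siri}}\label{app:siri}

\begin{proof}[Proof of Proposition~\ref{prop:siri}]
By \eqref{eq:siri},
\[
\dot y=y\,[\hat a\hat b(1-y)-\gamma]+sy\,(ab-\hat a\hat b).
\]
Thus $(y,z_R,z_I)$ obeys \eqref{eq:sis} with the reinfection rates, up to a perturbation that is $O(s)$ uniformly in $z_S$. Setting $s=0$ proves the third statement.

For the second statement, take the periodic orbit of Proposition~\ref{prop:cycle}. Since $s$ is nonincreasing, exponential stability keeps $(y,z_R,z_I)$ near this orbit when it starts close to it and $s(0)$ is small. Then $y$ is bounded away from zero, so $s$ decays exponentially and $(y,z_R,z_I)$ approaches the orbit. Its limit set is invariant and hence is the whole orbit. Therefore $y$ does not converge.

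We now prove the first statement. The variable $s$ is monotone, and $\dot s\le-\alpha\bp sy$ gives $\int_0^\infty sy\,dt<\infty$.

\smallskip\noindent{\bf Case 1: $\int_0^\infty y\,dt<\infty$.} Barbalat's lemma gives $y\to0$, so $z_R\to1$. The affine function $g$ has constant sign on a right neighborhood of $0$. Hence $z_I$ is eventually monotone and converges.

\smallskip\noindent{\bf Case 2: $\int_0^\infty y\,dt=\infty$.} Here $s\to0$. Let $\Omega$ be the projection of the $\omega$-limit set onto $(y,z_R,z_I)$. On $s=0$, this projection commutes with the flows. Thus $\Omega$ is compact, connected and invariant for \eqref{eq:sis} with the reinfection rates. It is also attractor-free, since the preimage of a set $U$ as in the definition would be such a set in the $\omega$-limit set.

If $g$ does not change sign on $(0,1)$, then $z_I$ is monotone and Lemma~\ref{lem:omega} applies. Otherwise, define $V$ by \eqref{eq:V} with $z_R,\hat a,\hat b$ in place of $z_S,a,b$. With $K:=\bu+\hat\beta_{\mathtt U}$, the computation in Appendix~\ref{app:conv} gives
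\[
\dot V\le\frac{-\Gamma(y-\bar y)^2+Ks\,|y-\bar y|}{1-y}.
\]
The denominator is bounded away from zero, since $\dot y<0$ near $y=1$. For large $t$, we have $Ks\le\Gamma\bar y/4$. If $y\le\bar y/2$, the second term in the numerator is then at most $\frac\Gamma2(y-\bar y)^2$. If $y>\bar y/2$, it is at most $2Ksy/\bar y$. Hence, for some constant $K'$ and all large $t$,
\[
\dot V\le-\tfrac\Gamma2(y-\bar y)^2+K'sy .
\]
The last term is integrable. As in Appendix~\ref{app:conv}, either $y\to\bar y$, or $V\to-\infty$ and $z_I$ converges by \eqref{eq:Vlow}. By Lemma~\ref{lem:omega}, $\Omega$ is a single point.
\end{proof}

\end{document}
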